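# The Exact Connectivity Threshold of Network Lasso in Networked Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well connected a clustered network must be for network Lasso to learn a networked generalized linear model. In such a model, each label reveals one linear functional of a $d$-dimensional weight vector. For two random-like clusters and uniformly random feature directions, there is a sharp threshold on the normalized flow between the labelled nodes and the cluster boundary. Above it, recovery is exact without noise and stable under noise. Below it, the relative error is bounded away from zero for every regularization parameter and all label values. In the plane the threshold is $\pi/2$, not the value $\sqrt2$ suggested by earlier experiments. It does not depend on the fraction of labelled nodes, which is false in every higher dimension. We identify the threshold in all dimensions, including $d$ proportional to the number of labels. We also show that a factor $\sqrt d$ is unavoidable for every graph, feature design and norm.

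## 1 Introduction

Networked exponential families [1] attach a weight vector to every node of a graph and require these vectors to have small total variation (TV). They are learnt with the network Lasso (nLasso) [2]. In the main examples, networked linear and logistic regression, a label constrains the weight vector of its node in one direction only. The remaining $d-1$ directions must be supplied by the network.

The error bound of [1] assumes a positive definite Fisher information matrix at each node. In these examples that matrix has rank one, so the bound does not cover them for $d\ge2$. An experiment in [1] nevertheless shows a transition. With two random clusters and features on the unit circle, nLasso becomes accurate once a normalized flow exceeds about $\sqrt2$. This paper asks whether there is an exact constant behind that transition, and how it depends on the dimension and the number of labels.

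The closest work is [3], which bounds the nLasso error under a compatibility condition with a constant larger than $\sqrt d$. It interprets the same experiment by linking that condition to scalar flows. Sufficient conditions are also known for fully observed nodes [4], [5], general local losses [6], and scalar signals on block models [7]. For the complete graph, [10] proves exact recovery when the features are balanced and nearly parallel to the jump between clusters. Quadratic penalties are treated in [8] for partial measurements, and in [9], with exact asymptotics, when each node has more samples than dimensions. To our knowledge, no matching necessary and sufficient connectivity condition was known for TV with rank-one observations in any dimension $d\ge2$.

Our continuum problem resembles the one used for sum-of-norms clustering in [11]. We borrow from there the use of symmetric measures on a sphere and of stability under $\infty$-Wasserstein perturbations. In high dimension we use the Gaussian min-max theorem [12], [13]. The new steps are the exact solution of the planar problem and the reduction of the high-dimensional problem to a regression with a pairwise loss.

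**Contribution.** We prove the following.

- A sharp threshold separates stable recovery from an error of constant relative size (Theorem 1).
- The threshold is $\pi/2$ in the plane. In higher dimension it is given by a variational formula, which we solve in several regimes.
- A geometric condition is necessary on every graph and asymptotically sufficient on bounded-degree expanders with well-separated labels and boundary edges. It yields a $\sqrt d$ lower bound for every norm (Theorem 3).

**Outline.** Sections 2–4 give the model, examples and the estimator. Section 5 states the threshold and Section 6 treats arbitrary graphs. Section 7 returns to the experiment of [1]. Proofs are in Section 9.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. A prime marks an independent copy of a random variable, and $\xi$ is standard normal. The uniform law on the unit sphere of $\mathbb R^d$ is $\sigma$, and
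$$\gamma_d:=\mathrm E_\sigma|X_1|=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}.$$
Thus $\gamma_2=2/\pi$, $\gamma_3=1/2$ and $\gamma_d\sim\sqrt{2/(\pi d)}$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Networked Generalized Linear Models

Consider an undirected graph with edge weights $A_{ij}\ge0$ and degrees $D_i=\sum_jA_{ij}$. Its nodes form two connected clusters $\mathcal C_1,\mathcal C_2$, joined by edges of total weight $|\partial|>0$. The true weights are $\bar w_i=a_l\in\mathbb R^d$ for $i\in\mathcal C_l$, where $a_1\ne a_2$ and $d\ge2$.

Each node $i$ of a training set $\mathcal M$ has a unit feature vector $x_i$ and a label $y_i$. Relative to a base measure, the label has density
$$\exp\big(y\,x_i^T\bar w_i-\phi_i(x_i^T\bar w_i)\big),\tag{1}$$
where $\phi_i:\mathbb R\to\mathbb R$ is differentiable and strictly convex. Other feature lengths can be absorbed into $\phi_i$ and the scale of $y_i$. The noiseless label is $\bar y_i:=\phi_i'(x_i^T\bar w_i)$. We assume that the features in each cluster span $\mathbb R^d$.

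The following quantities are defined separately for each cluster $\mathcal C=\mathcal C_l$, and we omit the index $l$. The cluster has $n$ nodes, of which $M$ are labelled. Its features have empirical law $\mu_M$. The jump direction is $\theta=(a_{3-l}-a_l)/\|a_1-a_2\|$. The boundary weight at $i\in\mathcal C$ is $b_i=\sum_{j\notin\mathcal C}A_{ij}$. For $S\subseteq\mathcal C$, the weight of the edges between $S$ and $\mathcal C\setminus S$ is $\operatorname{cut}(S)$.

**Assumption 1.** There are $p>0$ and $\epsilon\in[0,1/3)$ such that, for all $S\subseteq\mathcal C$ and $i\in\mathcal C$,
$$\big|\operatorname{cut}(S)-p|S|(n-|S|)\big|\le\epsilon p|S|(n-|S|),\qquad\big|b_i-|\partial|/n\big|\le\epsilon pn.$$

The *connectivity* of the cluster is
$$\rho:=pnM/|\partial|.\tag{2}$$

This is a normalized flow. For $M<n$, let $\rho_{\rm fl}$ be the largest number such that the labelled nodes can simultaneously send $\rho_{\rm fl}b_i$ units to every $i\in\mathcal C$, under capacities $A_{ij}$. By max-flow min-cut,
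$$\frac1{\rho_{\rm fl}}=\max_{\emptyset\ne S\subseteq\mathcal C\setminus\mathcal M}\frac{\sum_{i\in S}b_i}{\operatorname{cut}(S)}=\frac{1+O(\epsilon)}\rho+O(\epsilon).$$
The last step uses that $\sum_{i\in S}b_i$ is within $\epsilon pn\min\{|S|,n-|S|\}$ of $|\partial||S|/n$.

## 3 Some Examples

### 3.1 Linear and Logistic Regression

Linear regression is (1) with $\phi_i(t)=t^2/2$. Logistic regression has $\phi_i(t)=\log(1+e^t)$. In both cases the Fisher information matrix is a multiple of $x_ix_i^T$.

### 3.2 Stochastic Block Model

Take two blocks of $n$ nodes, with edge probability $p$ within blocks and $q\le p$ between them. Suppose $pn/\log n\to\infty$ and $qn^2\to\infty$, and put $\epsilon=5\sqrt{\log n/(pn)}$.

By Chernoff's bound, a set of size $k\le n/2$ violates the cut estimate with probability at most $2e^{-\epsilon^2pkn/6}$. By Bernstein's inequality, $|b_i-qn|>\epsilon pn/2$ has probability at most $2e^{-\epsilon^2pn/10}$. Union bounds give Assumption 1 w.h.p., and $\rho=(1+o(1))Mp/(nq)$.

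### 3.3 Mixed Linear Regression

The program of [10] has $A_{ij}=1$ for all pairs and labels at all nodes. Assumption 1 holds with $p=1$ and $\epsilon=0$, and $\rho=|\mathcal C_l|/|\mathcal C_{3-l}|$.

## 4 Network Lasso

With $\|w\|_{\rm TV}=\sum_{i<j}A_{ij}\|w_i-w_j\|$ and $\lambda>0$, nLasso computes
$$\hat w\in\arg\min_w\ \frac1{|\mathcal M|}\sum_{i\in\mathcal M}\big(\phi_i(x_i^Tw_i)-y_ix_i^Tw_i\big)+\lambda\|w\|_{\rm TV}.\tag{3}$$

Call a signal $h$ *invisible* if $x_i^Th_i=0$ for all $i\in\mathcal M$. Call $w$ *minimal* if $\|w\|_{\rm TV}\le\|w+h\|_{\rm TV}$ for every invisible $h$. Invisible signals do not change the loss, so every solution of (3) is minimal. Moving $\hat w_i$ along $x_i$ also shows that
$$|\phi_i'(x_i^T\hat w_i)-y_i|\le\lambda|\mathcal M|D_i.\tag{4}$$

We say that nLasso *succeeds* with constant $K$ if every minimal $w$ satisfies
$$\|w-\bar w\|_{\rm TV}\le K\sum_{i\in\mathcal M}D_i\,|x_i^T(w_i-\bar w_i)|.\tag{5}$$
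Then $\bar w$ is the unique signal of least TV that fits the noiseless labels. By (4), solutions of (3) tend to $\bar w$ as $\lambda\to0$ and $y\to\bar y$, at any relative rate. For linear regression, (4) and (5) give
$$\|\hat w-\bar w\|_{\rm TV}\le K\sum_{i\in\mathcal M}D_i\big(|y_i-\bar y_i|+\lambda|\mathcal M|D_i\big).$$

We say that nLasso *fails* with constant $c>0$ if every minimal $w$ satisfies
$$\|w-\bar w\|_{\rm TV}\ge c\,\|\bar w\|_{\rm TV}.\tag{6}$$
This bound then holds simultaneously for all $\lambda>0$, all labels and all families (1). Success and failure exclude each other.

## 5 Analysis of the Connectivity Threshold

The threshold is expressed through two quantities. In both, $s\in[0,1]$ stands for the fraction of labelled nodes.

Let $\mu$ be a law on the unit sphere whose support spans $\mathbb R^d$. A pair $(H,v)$ is *admissible* for $\mu$ if $v\in\mathbb R^d$ and $H$ is an integrable random vector with $X^TH=0$ for some $X\sim\mu$. Put
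$$J_s(H,v)=(1-s)\,\mathrm E\|H-v\|+\tfrac s2\,\mathrm E\|H-H'\|,\qquad\bar H_s=(1-s)v+s\,\mathrm EH,$$
$$R(\mu,s):=\sup\big\{\theta^T\bar H_s/J_s(H,v):\ (H,v)\text{ admissible},\ J_s(H,v)>0\big\}.\tag{7}$$
The value $R(\sigma,s)$ does not depend on $\theta$. For $s=0$, the best $H$ is the projection of $v$ onto $X^\perp$, so
$$R(\mu,0)=\sup_{v\ne0}\ \theta^Tv\big/\mathrm E_\mu|X^Tv|.\tag{8}$$

For real random variables, define the norm
$$N_s(Z)=(1-s)\,\mathrm E|Z|+\tfrac s2\,\mathrm E\sqrt{Z^2+Z'^2}.$$
For $\delta\in[0,1)$, put
$$\psi(s,\delta):=\inf\Big\{\frac{N_s(Z)}{\sqrt{1-\tau^2}}:\ 0\le\tau<1,\ \mathrm E(Z-\xi)^2\le\delta\tau^2\Big\}.\tag{9}$$
Lemma 9 shows that $\psi>0$.

**Theorem 1.** *Consider a sequence of problems in which each cluster satisfies Assumption 1 with $\epsilon\to0$, $M\to\infty$ and $M/n\to s\in[0,1]$. Let the features be i.i.d. with law $\sigma$, independent of the graph, the training set and the true weights. Define $\rho_\star$ for each cluster as follows.*

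*(a) If $d=2$, then $\rho_\star=\pi/2$ for every $s$.*

*(b) If $d\ge3$ is fixed, then $\rho_\star=R(\sigma,s)$. This equals $1/\gamma_d$ for $s=0$ and lies in $(1/\gamma_d,\,2/\gamma_d]$ for $s>0$.*

*(c) If $d\to\infty$ and $d/M\to\delta\in[0,1)$, then $\rho_\star=\sqrt d/\psi(s,\delta)$.*

*For every $\alpha\in(0,1)$ there are constants $K,c>0$, fixed along the sequence, such that w.h.p.:*

- *if $\rho\ge(1+\alpha)\rho_\star$ in both clusters, nLasso succeeds with constant $K$;*
- *if $\rho\le(1-\alpha)\rho_\star$ in at least one cluster, nLasso fails with constant $c$.*

Formula (9) simplifies in two cases. For $\delta=0$ we must take $Z=\xi$, which gives
$$\rho_\star=\frac{\sqrt{\pi d/2}}{1-s+\pi s/4}.$$
For $s=0$ the optimal $Z$ is a soft thresholding of $\xi$, since this minimizes $\kappa|Z|+(Z-\xi)^2/2$ pointwise. Hence, for $\delta>0$,
$$\psi(0,\delta)=\inf_{\kappa\ge0:\ \mathrm E\min(\xi^2,\kappa^2)<\delta}\ \frac{\mathrm E(|\xi|-\kappa)_+}{\sqrt{1-\mathrm E\min(\xi^2,\kappa^2)/\delta}}.$$
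This is the limiting optimal value of a least absolute deviation regression, a calculation of a familiar type [13], [14].

For the block model with all nodes labelled, the critical ratio is $p/q=\pi/2$ in the plane. It is asymptotically $\sqrt{8d/\pi}$ when $1\ll d\ll n$. These limits belong to nLasso and are not information-theoretic. At any fixed $p/q>1$, the partition can be recovered from the graph alone [15], after which $d$ noiseless labels per cluster suffice. Theorem 1 also shows that the program of [10] fails for two large classes with isotropic features, because one class has $\rho\le1$.

For finite graphs and arbitrary features we have the following.

**Proposition 2.** *Under Assumption 1, nLasso succeeds with some constant if $(1-3\epsilon)\rho>R(\mu_M,M/n)$ in both clusters. It fails with some constant if $(1+3\epsilon)\rho<R(\mu_M,M/n)$ in one cluster. For $d=2$, i.i.d. uniform features and $0<r\le1/8$,*
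$$\mathrm P\{|R(\mu_M,M/n)-\pi/2|>21r\}\le2e^{-Mr^2/20}.$$

The planar transition therefore has width $O(\epsilon+M^{-1/2})$.

## 6 Arbitrary Graphs and Norms

We now drop Assumption 1. For a cluster $\mathcal C$, put
$$\rho_0:=\sum_{i\in\mathcal M\cap\mathcal C}D_i\big/|\partial|.$$
Let $\nu$ be the law that gives $x_i$ a mass $\nu_i$ proportional to $D_i$, for $i\in\mathcal M\cap\mathcal C$. By (8), $R(\nu,0)$ is the smallest factor by which the zonotope $\sum_i\nu_i[-x_i,x_i]$ must be dilated to contain $\theta$.

Put $m_i=D_i\mathbf 1\{i\in\mathcal M\}+2b_i$ and $m(S)=\sum_{i\in S}m_i$. Call the cluster *$\epsilon$-linked* if, for all $S\subseteq\mathcal C$,
$$m(S)(n-|S|)+m(\mathcal C\setminus S)|S|\le(1+\epsilon)\,n\operatorname{cut}(S).\tag{10}$$

**Theorem 3.** *The following hold for every graph and all features.*

*(a) If $\rho_0<R(\nu,0)$ in one cluster, nLasso fails with some constant.*

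*(b) If both clusters are $\epsilon$-linked with $0\le\epsilon<1$ and satisfy $\rho_0>(1+\epsilon)R(\nu,0)$, nLasso succeeds with some constant.*

*(c) Define TV with an arbitrary norm on $\mathbb R^d$, and suppose that $\bar w$ is minimal for every choice of $a_1\ne a_2$. Then $\rho_0\ge\sqrt d$ in each cluster. Moreover, $\rho_0\ge3/2$ if $d=2$, and $\rho_0\ge1/\gamma_d$ if the norm is Euclidean.*

The constants in (c) are classical bounds on the 1-summing constant of a normed space [16]. In particular, no planar norm recovers all jump directions at $\rho_0=\sqrt2$.

Theorem 3 extends the threshold to bounded degrees. Use unit weights. Let $\mathcal C$ be $k$-regular and $k$-edge-connected with $k\ge3$, and let $\operatorname{cut}(S)\ge\iota|S|$ for $|S|\le n/2$. Suppose that the boundary edges form a matching that avoids $\mathcal M$. Call the labelled nodes and boundary endpoints *terminals*, and let their pairwise distances in $\mathcal C$ be at least $L>2k/\iota$.

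Such a cluster is $2k/(\iota L)$-linked. By symmetry of (10), it suffices to take $|S|\le n/2$. A component of $S$ with one terminal has cut at least $k$. A component with $j\ge2$ terminals has at least $jL/2$ nodes, so its cut is at least $kj$. Hence $m(S)\le\operatorname{cut}(S)$. The same count gives $m(\mathcal C)\le2kn/L$, and (10) follows.

Here $\nu=\mu_M$. So for fixed $k,\iota$ and $L\to\infty$, the critical value of $\rho_0$ is the value $\rho_\star$ of Theorem 1 for $s=0$ (see the end of Section 9.2).

## 7 The Two-Cluster Dataset

The experiment in [1] has $d=2$ and three labels per cluster. Keep $M\ge2$ and $\rho$ fixed, and let $n\to\infty$ and $\epsilon\to0$. By Proposition 2 and Lemma 6(iv), the critical connectivity of a cluster is then the random variable $R_M:=R(\mu_M,0)$.

The zonotope $M^{-1}\sum_i[-x_i,x_i]$ has radius $1/R_M$ in direction $\theta$. Its area is $4M^{-2}\sum_{i<j}|\det(x_i,x_j)|$, and each determinant has mean absolute value $2/\pi$. Polar coordinates and rotation invariance give
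$$\mathrm E\,R_M^{-2}=(2/\pi)^2(1-1/M).$$
Apply Markov's inequality in each of the two independent clusters. The limiting probability of success is at most $[(2\rho/\pi)^2(1-1/M)]^2$. For $M=3$ and $\rho=\sqrt2$, this is below $0.3$.

The clusters in [1] have only 40 nodes, so we do not claim to predict its plotted errors. Our results do show that a scalar flow above $\sqrt2$ does not guarantee recovery: at $\rho=3/2$, nLasso fails w.h.p. as $M\to\infty$. The theorem of [3] is unaffected, but its compatibility condition does not follow from such a flow.

## 8 Conclusion

We have determined the connectivity that nLasso needs when each label observes one direction of a weight vector. The answer is the same for all families (1). It is $\pi/2$ in the plane and of order $\sqrt d$ when $d/M$ stays below one. We have no closed form for (7) when $d\ge3$ and $s>0$. The exact error above the threshold at a fixed noise level also remains open.

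## 9 Proofs

Section 9.1 collects helper results. Sections 9.2–9.4 derive the main statements from them.

### 9.1 Helper Results

For a signal $h$ on a cluster $\mathcal C$, let $\bar h$ be its mean and $\|h\|_{\mathcal C}$ its TV over the edges inside $\mathcal C$. With sums over $\mathcal C$, put
$$\ell(h)=\sum_ib_i\theta^Th_i,\qquad T(h)=\sum_{i<j}\|h_i-h_j\|,\qquad J(h)=\frac{T(h)}{nM}.$$
The triangle inequality gives
$$\sum_i\|h_i-\bar h\|\le2T(h)/n=2MJ(h).\tag{11}$$

**Lemma 4.** *(i) Suppose that, in both clusters, every invisible $h$ satisfies $\ell(h)\le\Lambda\|h\|_{\mathcal C}$ and $\sum_ib_i\|h_i\|\le\Lambda_1\|h\|_{\mathcal C}$, where $\Lambda<1$. Then nLasso succeeds with $K=1+2(1+\Lambda_1)/(1-\Lambda)$.*

*(ii) Suppose that an invisible $h$ on one cluster satisfies $\max_i\|h_i\|\le B$ and $\ell(h)-\|h\|_{\mathcal C}\ge\beta|\partial|$, where $\beta>0$. Then nLasso fails with $c=\beta^2/(4B^2)$.*

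A finite $\Lambda_1$ always exists. Indeed, $\|\cdot\|_{\mathcal C}$ is a norm on invisible signals, because $\mathcal C$ is connected and its features span $\mathbb R^d$.

*Proof.* (i) Let $w$ be minimal. Put $e_i=x_ix_i^T(w_i-\bar w_i)$ on $\mathcal M$ and $e_i=0$ elsewhere. Then $h=w-\bar w-e$ is invisible, and $\|e\|_{\rm TV}$ is at most the sum in (5). Minimality gives $\|w\|_{\rm TV}\le\|\bar w+e\|_{\rm TV}$, so
$$\|\bar w+h\|_{\rm TV}=\|w-e\|_{\rm TV}\le\|\bar w\|_{\rm TV}+2\|e\|_{\rm TV}.$$
On each boundary edge, bound the norm from below by the component along the jump. This yields
$$\|\bar w+h\|_{\rm TV}-\|\bar w\|_{\rm TV}\ge\sum_{\mathcal C}\big(\|h\|_{\mathcal C}-\ell(h)\big)\ge(1-\Lambda)\sum_{\mathcal C}\|h\|_{\mathcal C}\ge\frac{1-\Lambda}{1+\Lambda_1}\|h\|_{\rm TV}.$$
Now use $w-\bar w=h+e$.

(ii) Extend $h$ by zero. Put $t=\beta/B^2$ and $\tilde h=t\|a_1-a_2\|h$. Since $\|\theta-u\|\le1-\theta^Tu+\|u\|^2/2$,
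$$\|\bar w+\tilde h\|_{\rm TV}=\|a_1-a_2\|\Big(t\|h\|_{\mathcal C}+\sum_ib_i\|\theta-th_i\|\Big)\le\Big(1-\frac{\beta^2}{2B^2}\Big)\|\bar w\|_{\rm TV}.$$
For minimal $w$ it follows that
$$0\le\|w+\tilde h\|_{\rm TV}-\|w\|_{\rm TV}\le2\|w-\bar w\|_{\rm TV}-\frac{\beta^2}{2B^2}\|\bar w\|_{\rm TV}.\qquad\square$$

The next lemma removes the graph from the problem, with errors that do not depend on $d$.

**Lemma 5.** *Under Assumption 1, every signal $h$ on $\mathcal C$ satisfies*
$$\big|\|h\|_{\mathcal C}-\rho|\partial|J(h)\big|\le\epsilon\rho|\partial|J(h),\tag{12}$$
$$\big|\ell(h)-|\partial|\theta^T\bar h\big|\le2\epsilon\rho|\partial|J(h),\tag{13}$$
$$\sum_ib_i\|h_i\|\le|\partial|\big(\|\bar h\|+2(1+\epsilon\rho)J(h)\big).\tag{14}$$

*Proof.* Note that $\rho|\partial|J=pT$. For scalar indicator signals, (12) is Assumption 1. Integrating over level sets extends it to all scalar signals. The identity $\|u\|=\mathrm E_\sigma|X^Tu|/\gamma_d$ extends it to vector signals. This is the standard decomposition of a Euclidean metric into cuts [17].

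For (13), write the difference as $\sum_i(b_i-|\partial|/n)\theta^T(h_i-\bar h)$ and use (11). For (14), use $\|h_i\|\le\|\bar h\|+\|h_i-\bar h\|$, the bound $b_i\le|\partial|/n+\epsilon pn$, and (11). $\square$

Put $\gamma(\mu)=\min_{\|u\|=1}\mathrm E_\mu|X^Tu|\in(0,1]$. Write $W_\infty(\mu,\tilde\mu)\le r$ if there is a coupling with $\|X-\tilde X\|\le r$ almost surely.

**Lemma 6.** *(i) Let $s=M/n$. Every invisible $h$ yields a pair admissible for $\mu_M$ with $\bar H_s=\bar h$ and $J_s\le J(h)$. Conversely, every such pair yields an invisible $h$ with $\bar h=\bar H_s$, $J(h)\le J_s$ and $\max_i\|h_i\|\le\max\{\|H\|_{L^\infty},\|v\|\}$.*

*(ii) Pairs admissible for $\mu$ satisfy $\|\bar H_s\|\le2J_s/\gamma(\mu)$ and $\mathrm E\|H\|\le4J_s/\gamma(\mu)$.*

*(iii) If $W_\infty(\mu,\tilde\mu)\le r$, then $R(\mu,s)+1\le(R(\tilde\mu,s)+1)(1+4r/\gamma(\mu))$.*

*(iv) $R(\mu,\cdot)$ is continuous on $[0,1)$. It is continuous at $1$ if $R(\mu,1)\ge1$.*

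*Proof.* (i) Replace the unlabelled values of $h$, if any, by their average $v$. This preserves $\bar h$ and does not increase $T$. For the new signal, $J=J_s(H,v)$, where $(X,H)=(x_I,h_I)$ and $I$ is a uniformly chosen labelled node. Conversely, put $h_i=\mathrm E[H\mid X=x_i]$ at labelled nodes and $h_i=v$ elsewhere, and apply Jensen's inequality.

(ii) We have
$$\mathrm E\|H-\bar H_s\|\le(1-s)\mathrm E\|H-v\|+s\,\mathrm E\|H-H'\|\le2J_s.$$
Also $|X^T\bar H_s|=|X^T(\bar H_s-H)|\le\|H-\bar H_s\|$. Both claims follow.

(iii) Given a pair admissible for $\mu$, couple $\tilde X$ to $X$ and put $\tilde H=H-(\tilde X^TH)\tilde X$. Then $(\tilde H,v)$ is admissible for $\tilde\mu$, and $\|\tilde H-H\|\le r\|H\|$. Thus $J_s$ and $\bar H_s$ change by at most $r\mathrm E\|H\|$, and
$$\theta^T\bar H_s\le R(\tilde\mu,s)\big(J_s+r\mathrm E\|H\|\big)+r\mathrm E\|H\|.$$
Now apply (ii).

(iv) Lower semicontinuity holds because $J_s$ and $\bar H_s$ are affine in $s$ for a fixed pair. Their slopes have norm at most $\mathrm E\|H-v\|$, which is at most $J_t/(1-t)$ for $t<1$. With $\kappa=|s-t|/(1-t)$, this gives $R(\mu,t)\le(1+\kappa)R(\mu,s)+\kappa$. Upper semicontinuity at $s<1$ follows. Finally,
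$$\theta^T\bar H_t=\theta^T\mathrm EH+(1-t)\theta^T(v-\mathrm EH)\le\tfrac12R(\mu,1)\mathrm E\|H-H'\|+(1-t)\mathrm E\|H-v\|.$$
Hence $R(\mu,t)\le\max\{R(\mu,1)/t,1\}$, which settles $s=1$. $\square$

**Lemma 7.** *For $d=2$, $R(\sigma,s)=\pi/2$ for all $s\in[0,1]$. For $d\ge3$, $R(\sigma,0)=1/\gamma_d$, and $1/\gamma_d<R(\sigma,s)\le2/\gamma_d$ for $s>0$.*

*Proof.* Let $d=2$. The reflection $U=\theta-2(X^T\theta)X$ is uniform on the unit circle, since its angle is twice that of $X$ plus a constant. For a fixed unit vector $u$, we have $u^T(u-U)=\|u-U\|^2/2$ and $\mathrm E\|u-U\|=4/\pi$. Symmetry about $u$ therefore gives
$$\mathrm E\frac{u-U}{\|u-U\|}=\frac2\pi u.\tag{15}$$

Take any admissible pair. The vector $\theta-U$ is parallel to $X$, hence orthogonal to $H$. By (15),
$$\mathrm E\|v-H\|\ge\mathrm E\frac{(\theta-U)^T(v-H)}{\|\theta-U\|}=\frac2\pi\theta^Tv,$$
$$\tfrac12\mathrm E\|H-H'\|\ge\tfrac12\mathrm E\frac{(U-U')^T(H-H')}{\|U-U'\|}=\frac2\pi\mathrm E\,U^TH=\frac2\pi\theta^T\mathrm EH.$$
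Adding these with weights $1-s$ and $s$ gives $R(\sigma,s)\le\pi/2$.

For equality, take
$$v=\theta,\qquad H=\theta-(X^T\theta)X=(\theta+U)/2.\tag{16}$$
Then $v-H=(\theta-U)/2$ and $H-H'=(U-U')/2$, so both inequalities are equalities.

Now let $d\ge3$. The value at $s=0$ follows from (8), and the upper bound from Lemma 6(ii). The pair (16) satisfies
$$\theta^T\bar H_s=1-s/d,\qquad\mathrm E\|H-v\|=\gamma_d,\qquad\mathrm E\|H-H'\|^2=2(d-1)/d^2.$$
We also have $2(d-1)\gamma_d^2\ge1$. This holds for $\gamma_3=1/2$ and $\gamma_4=4/(3\pi)$, and passing from $d$ to $d+2$ multiplies the left side by $d^2/(d^2-1)$. Since $\|H-H'\|$ is not constant,
$$\tfrac12\mathrm E\|H-H'\|<\frac{1-1/d}{\sqrt{2(d-1)}}\le\gamma_d(1-1/d).$$
So $J_s<\gamma_d(1-s/d)$ for $s>0$. $\square$

We next reduce the high-dimensional problem to one in a single vector $v$. Let $\mathbf X\in\mathbb R^{M\times d}$ have the features of the cluster as rows. We view a vector in $\mathbb R^M$ as a random variable under the uniform law on its coordinates. From the definition of $N_s$,
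$$\mathrm E|Z|/\sqrt2\le N_s(Z)\le\mathrm E|Z|,\qquad|N_s(Z)-N_t(Z)|\le|s-t|\,\mathrm E|Z|.\tag{17}$$

**Lemma 8.** *Let $s=M/n$ and $\eta=\sqrt M\|\mathbf X\|/n$.*

*(i) Every invisible $h$ satisfies $(1-1/n)N_s(\mathbf X\bar h)\le(1+3\eta)J(h)$.*

*(ii) For every $v$ there is an invisible $h$ with $\max_i\|h_i\|\le\|v\|$, $J(h)\le(1+\eta)N_s(\mathbf Xv)$ and $\|\bar h-v\|\le\sqrt2N_s(\mathbf Xv)$.*

*Proof.* Put $x_i=0$ at unlabelled nodes. Whenever all $|c_j|\le1$, we have $\|\sum_jc_jx_j\|\le\eta n$. In particular, $\sum_j|x_i^Tx_j|\le\eta n$ for each $i$.

Given $v$, let $r_i=x_i^Tv$ and $Q=\sum_{i<j}(r_i^2+r_j^2)^{1/2}$. Then $Q/(nM)=N_s(\mathbf Xv)-\|r\|_1/(\sqrt2nM)$, so (17) gives
$$(1-1/n)N_s(\mathbf Xv)\le Q/(nM)\le N_s(\mathbf Xv).\tag{18}$$
Put $c_{ij}=r_i/(r_i^2+r_j^2)^{1/2}$, with $0/0=0$, and $u_{ij}=c_{ij}x_i-c_{ji}x_j$. Then $\|u_{ij}\|^2\le1+|x_i^Tx_j|$, so $\|u_{ij}\|\le1+|x_i^Tx_j|/2$.

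(i) Take $v=\bar h$ and $e_i=\bar h-h_i$. Since $x_i^Te_i=r_i$,
$$(r_i^2+r_j^2)^{1/2}=u_{ij}^T(e_i-e_j)+c_{ij}x_i^Te_j+c_{ji}x_j^Te_i.$$
Summing over $i<j$ gives
$$Q\le T(h)+\tfrac12\sum_i\|e_i\|\sum_j|x_i^Tx_j|+\sum_j\|e_j\|\Big\|\sum_{i\ne j}c_{ij}x_i\Big\|\le T(h)+\tfrac32\eta n\sum_i\|e_i\|.$$
By (11), $Q\le(1+3\eta)T(h)$. Now apply (18).

(ii) Take $h_i=v-r_ix_i$. Then $\|h_i-h_j\|=(r_i^2+r_j^2)^{1/2}\|u_{ij}\|$, so $T(h)\le Q+\eta n\|r\|_1/2$. Also $\|\bar h-v\|\le\|r\|_1/n$. Apply (17) and (18). $\square$

The last lemma uses the following form of the Gaussian min-max theorem [12], [13]. Let $G\in\mathbb R^{M\times k}$, $g\in\mathbb R^M$ and $f\in\mathbb R^k$ have independent standard normal entries. For compact $\mathcal Z\subset\mathbb R^k$, compact $\mathcal U\subset\mathbb R^M$ and fixed $y\in\mathbb R^M$, put
$$P_1=\min_{z\in\mathcal Z}\max_{u\in\mathcal U}u^T(y+Gz),\qquad P_2=\min_{z\in\mathcal Z}\max_{u\in\mathcal U}\ u^T(y+\|z\|g)+\|u\|f^Tz.$$
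Then $\mathrm P\{P_1<t\}\le2\mathrm P\{P_2\le t\}$ for all $t$. If both sets are convex, then also $\mathrm P\{P_1>t\}\le2\mathrm P\{P_2\ge t\}$.

**Lemma 9.** *Fix $s$. Let $G\in\mathbb R^{M\times d}$ be standard Gaussian, with $d\to\infty$ and $d/M\to\delta<1$. There is $c_0>0$ such that w.h.p. $N_s(Gv)\ge c_0\|v\|$ for all $v$. Moreover, $\min_{\theta^Tv=1}N_s(Gv)\to\psi(s,\delta)>0$ in probability.*

*Proof.* Define $\Psi(Y,\beta)=\inf\{N_s(Z):\|Z-Y\|_{L^2}\le\beta\}$. Replacing $Z$ by $\mathrm E[Z\mid Y]$ increases neither norm, so $\Psi$ depends on $Y$ only through its law. It is positively homogeneous in $(Y,\beta)$ and nonincreasing in $\beta$. Since $N_s\le\|\cdot\|_{L^2}$, it is 1-Lipschitz in $\beta$, and in the law of $Y$ for the 2-Wasserstein distance.

The number $2c_0:=\Psi(\xi,\sqrt\delta)$ is positive. Otherwise, by (17), some feasible sequence would tend to zero almost surely, and Fatou's lemma would give $1\le\delta$.

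Let $\mathcal U\subset\mathbb R^M$ be the unit ball of the norm dual to $N_s$. The minimax theorem gives
$$\max_{u\in\mathcal U}\big(u^Ty-\beta\sqrt M\|u\|\big)=\min_{\|e\|\le\beta\sqrt M}N_s(y-e)=\Psi(y,\beta).$$
Among vectors with $\|z\|=t$, the choice $z=-tf/\|f\|$ is optimal in $P_2$ for all $u$ at once. It gives the value $\Psi(y+tg,\,t\|f\|/\sqrt M)$.

First take $y=0$ and let $\mathcal Z$ be the unit sphere. Then $P_2\to\Psi(\xi,\sqrt\delta)=2c_0$ in probability, which proves the first claim.

Next rotate $\theta$ to the first coordinate vector and condition on the first column $g_0$ of $G$. Take $y=g_0$, and let $\mathcal Z$ be the ball of radius $t_0$ in $\mathbb R^{d-1}$. For each $t$, in probability,
$$\Psi\big(g_0+tg,\ t\|f\|/\sqrt M\big)\to F(t):=\Psi\big(\sqrt{1+t^2}\,\xi,\ t\sqrt\delta\big).$$
The left side is w.h.p. 3-Lipschitz in $t$, so the convergence is uniform on $[0,t_0]$. Both comparison inequalities apply, and hence $P_1\to\min_{[0,t_0]}F$.

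The substitution $\tau=t/\sqrt{1+t^2}$ shows that $\inf F=\psi(s,\delta)$. Also $F(t)\ge2c_0\sqrt{1+t^2}$. So $\psi>0$, and $\min_{[0,t_0]}F=\psi$ for large $t_0$. Finally, $N_s(g_0)\le1$ w.h.p. By the first claim, the restriction to the ball then does not change the minimum if $t_0>1/c_0$. $\square$

### 9.2 Proof of Theorem 1

The values and bounds in (a) and (b) are those of Lemma 7. Put $\omega=\alpha/2$. We first show that, for some constant $B$, each cluster w.h.p. has three properties.

- **(P1)** $\theta^T\bar h\le(1+\omega)\rho_\star J(h)$ for all invisible $h$.
- **(P2)** $\|\bar h\|\le B\rho_\star J(h)$ for all invisible $h$.
- **(P3)** Some invisible $h$ has $\theta^T\bar h=1$, $\max_i\|h_i\|\le B$ and $\rho_\star J(h)\le1+\omega$.

*Fixed dimension.* We claim that $W_\infty(\mu_M,\sigma)\to0$ in probability. By Strassen's theorem [18], $W_\infty\le r$ holds if $\mu_M(E)\le\sigma(E^r)$ for every closed set $E$, where $E^r$ is its closed $r$-neighbourhood.

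Partition the sphere into finitely many cells of diameter at most $r/2$ and mass at least $p_0>0$. W.h.p., $\mu_M(V)\le\sigma(V)+p_0$ for every union $V$ of cells. For nonempty $E$, let $V$ be the union of the cells meeting $E$, so that $E\subseteq V\subseteq E^r$. Either $V$ is the whole sphere or, by connectedness, the closure of a further cell meets the closure of $V$. That cell also lies in $E^r$. In both cases $\mu_M(E)\le\sigma(E^r)$, which proves the claim.

It follows that $\gamma(\mu_M)\to\gamma_d$. Since $R(\sigma,1)>1$, Lemma 6(iii) and (iv) give $R(\mu_M,M/n)\to R(\sigma,s)=\rho_\star$. Lemma 6(i) and (ii) now give (P1) and (P2).

For (P3), choose a pair admissible for $\sigma$ with $\theta^T\bar H_s=1$ and $\rho_\star J_s<1+\omega$. We may take $H$ bounded, since $H\mathbf 1\{\|H\|\le k\}$ is admissible and converges to $H$ in $L^1$. By rotation invariance, the bound is independent of $\theta$. Transfer this pair to $\mu_M$ by the projection used in Lemma 6(iii), and apply Lemma 6(i). The resulting signal is bounded, with $\theta^T\bar h=1+o_P(1)$ and $J(h)\le J_s+o_P(1)$. Rescaling gives (P3).

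*Growing dimension.* Write $x_i=G_i/\|G_i\|$, where $G_i$ are the rows of a standard Gaussian matrix. The rows of $\sqrt d\,\mathbf X$ are independent, isotropic and uniformly sub-Gaussian. Hence $\|\mathbf X\|=O_P(1+\sqrt{M/d})$ [19, Thms. 3.4.6 and 4.6.1], and
$$\eta\le\|\mathbf X\|/\sqrt M=O_P(d^{-1/2}).$$
Since $\mathrm E(\|G_i\|-\sqrt d)^2\le2$, (17) and the Cauchy–Schwarz inequality give, uniformly in $v$,
$$\big|N_s(Gv)-\sqrt d\,N_s(\mathbf Xv)\big|\le\frac1M\sum_i\big|\|G_i\|-\sqrt d\big|\,|x_i^Tv|=O_P(d^{-1/2})\|v\|.$$
By (17), replacing $N_s$ with $N_{M/n}$ costs a factor $1+o(1)$. Lemma 9 therefore yields, w.h.p. and in probability respectively,
$$\sqrt d\,N_{M/n}(\mathbf Xv)\ge\frac{c_0}2\|v\|\ \text{ for all }v,\qquad\sqrt d\min_{\theta^Tv=1}N_{M/n}(\mathbf Xv)\to\psi(s,\delta).\tag{19}$$
Lemma 8(i) now gives (P1) and (P2). The minimizer in (19) is w.h.p. bounded. Applying Lemma 8(ii) to it gives a bounded signal with $\theta^T\bar h=1+o_P(1)$ and $\rho_\star J(h)\le1+o_P(1)$. Rescaling gives (P3).

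*Above the threshold.* Let $\rho\ge(1+\alpha)\rho_\star$. By (12), (13) and (P1), every invisible $h$ satisfies
$$\ell(h)\le\frac{(1+\omega)/(1+\alpha)+2\epsilon}{1-\epsilon}\,\|h\|_{\mathcal C}\le(1-\alpha/5)\|h\|_{\mathcal C}$$
once $\epsilon$ is small. Since $\rho\ge\rho_\star\ge1$, (12), (14) and (P2) give
$$\sum_ib_i\|h_i\|\le\frac{B+2+2\epsilon}{1-\epsilon}\|h\|_{\mathcal C}.$$
Lemma 4(i) proves success with a fixed constant.

*Below the threshold.* Let $\rho\le(1-\alpha)\rho_\star$, and take $h$ from (P3). By (12) and (13),
$$\ell(h)-\|h\|_{\mathcal C}\ge|\partial|\big(1-(1+3\epsilon)(1-\alpha)(1+\omega)\big)\ge\alpha|\partial|/4$$
once $\epsilon$ is small. Lemma 4(ii) proves failure with $c=\alpha^2/(64B^2)$. $\square$

The estimates on the features do not involve the graph. By Lemma 6(iii) in fixed dimension, and by (8) and (19) with $N_0$ in growing dimension, $R(\mu_M,0)/\rho_\star\to1$ for the value $\rho_\star$ at $s=0$. This is the fact used in Section 6.

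### 9.3 Proof of Proposition 2

By Lemma 6(i), $R:=R(\mu_M,M/n)$ is the supremum of $\theta^T\bar h/J(h)$ over nonzero invisible signals. For such signals, Lemma 5 gives
$$\ell(h)\le\frac{R/\rho+2\epsilon}{1-\epsilon}\|h\|_{\mathcal C},\qquad\ell(h)-\|h\|_{\mathcal C}\ge|\partial|\big(\theta^T\bar h-(1+3\epsilon)\rho J(h)\big).$$
The first two claims follow from Lemma 4.

Let $d=2$. By [20], the empirical distribution function of the feature angles is uniformly within $r/(2\pi)$ of the true one, except with probability $2e^{-Mr^2/(2\pi^2)}\le2e^{-Mr^2/20}$. The quantile coupling then gives $W_\infty(\mu_M,\sigma)\le r$. Thus $\gamma(\mu_M)\ge2/\pi-r\ge1/2$. Applying Lemma 6(iii) in both directions gives $|R-\pi/2|\le8r(1+\pi/2)\le21r$. $\square$

### 9.4 Proof of Theorem 3

(a) Put $h_i=v-(x_i^Tv)x_i$ at the labelled nodes of $\mathcal C$, and $h_i=v$ at the others. Then
$$\ell(h)-\|h\|_{\mathcal C}\ge|\partial|\theta^Tv-\sum_{i\in\mathcal M\cap\mathcal C}D_i|x_i^Tv|=|\partial|\big(\theta^Tv-\rho_0\mathrm E_\nu|X^Tv|\big).$$
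By (8), this is positive for some $v$. Apply Lemma 4(ii).

(b) Condition (10) says that
$$\sum_im_i\|h_i-\bar h\|\le(1+\epsilon)\|h\|_{\mathcal C}$$
for scalar indicator signals. Integration over level sets and the triangle inequality extend this to scalar signals. Averaging over projections, as in Lemma 5, extends it to vector signals.

If $h$ is invisible, then $|x_i^T\bar h|\le\|h_i-\bar h\|$ on $\mathcal M$. By (8),
$$\ell(h)\le|\partial|\theta^T\bar h+\sum_ib_i\|h_i-\bar h\|\le\max\Big\{\frac{R(\nu,0)}{\rho_0},\frac12\Big\}\sum_im_i\|h_i-\bar h\|.$$
So Lemma 4(i) applies with some $\Lambda<1$.

(c) Denote the norm by $\|\cdot\|_\circ$ and its dual by $\|\cdot\|_*$. Put $z_i=x_i/\|x_i\|_*$, and choose $q_i$ with $\|q_i\|_\circ=z_i^Tq_i=1$.

Let $v=a_{3-l}-a_l$. Consider the signal equal to $a_{3-l}-(z_i^Tv)q_i$ on $\mathcal M\cap\mathcal C_l$ and to $a_{3-l}$ at all other nodes. It differs from $\bar w$ by an invisible signal, and its TV is at most $\sum_{i\in\mathcal M\cap\mathcal C_l}D_i|z_i^Tv|$. Minimality of $\bar w$ gives
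$$\|v\|_\circ\le\rho_0\sum_i\nu_i|z_i^Tv|\qquad\text{for all }v.\tag{20}$$

Put $\Sigma=\sum_i\nu_iz_iz_i^T$. By (20) and the Cauchy–Schwarz inequality, $\|v\|_\circ^2\le\rho_0^2\,v^T\Sigma v$. Dualizing gives $z_i^T\Sigma^{-1}z_i\le\rho_0^2$. Averaging with weights $\nu_i$ yields $d\le\rho_0^2$.

For the Euclidean norm, averaging (20) over $v\sim\sigma$ gives $1\le\rho_0\gamma_d$.

For $d=2$, apply (20) to the tangent vectors of the curve $\{\|u\|_\circ=1\}$ and integrate along it. By Gołąb's theorem [21], this curve has length at least $6$ in its own norm. Each function $z_i^Tu$ runs monotonically from $-1$ to $1$ and back, so its variation along the curve is $4$. Hence $6\le4\rho_0$. $\square$
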